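\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Optimal Dimension-Free Rates for Private Decentralized Non-Convex Learning via Curvature-Banded Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best general guarantees for differentially private non-convex learning grow with the number of parameters $d$, and they are not known to be optimal. We determine the optimal gradient norm when the curvature of the loss is bounded by a known matrix $H$ with decaying eigenvalues. Consider $n$ nodes with $m$ records each, privacy budget $\epsilon$, and unit Lipschitz, smoothness and initial-gap constants. If $\tr H^q\le r$ for some $q\ge1/2$, the minimax gradient norm is $\tilde\Theta((\sqrt r/(\sqrt n\,m\epsilon))^{1/(1+q)})$. For $q=1/2$, this is the rate of private variance reduction with $d$ replaced by $\tr H^{1/2}\le d$, and in this form no algorithm can improve it. The lower bound allows unlimited computation and interaction, and for $n=1$ it covers a trusted curator. It already holds for convex losses, so non-convexity costs only logarithmic factors in these classes. The matching algorithm is a first-order method that gives each curvature scale its own noise level, step size and update frequency. It runs on time-varying directed networks, and both bounds extend to personalized budgets.
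\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ecentralized} learning lets devices train a common model while keeping their data. Their messages can still expose individual records, so each node adds noise to obtain differential privacy (DP). A basic question is how much accuracy this must cost when the loss is non-convex and the model is large.

Wu et al.~\cite{wu} approach the question for stochastic gradient push by changing the noise over time and fusing past gradients. They report noise terms that vanish as the number of iterations grows. At fixed budgets and dataset sizes, however, the error has a positive floor that no schedule can remove; see \cite{arora} or Theorem~\ref{thm:lower}. The task is therefore to find that floor and a method that reaches it.

The floor is not known even for a single node with $m$ records. Variance reduction gives gradient norm $\tilde O((\sqrt d/(m\epsilon))^{2/3})$, whereas the known lower bound is $\tilde\Omega(\sqrt d/(m\epsilon))$~\cite{arora,tran}. Both are vacuous once $d$ exceeds $(m\epsilon)^2$. When the curvature has trace at most $r$, noisy gradient descent achieves the dimension-free bound $\tilde O((\sqrt r/(m\epsilon))^{1/2})$~\cite{dpzero}. This bound has a worse exponent, and it gains nothing when the eigenvalues decay faster.

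We obtain tight rates by scheduling the noise across curvature scales. Stiff directions need many updates, but there are few of them. Flatter directions are numerous, but they need few updates and their gradients change slowly. Our method, curvature-banded variance reduction (CBVR), uses both facts.

The main contributions are as follows.
\begin{enumerate}
\item We give a guarantee for every curvature matrix $H$, in which an explicit sum over the eigenvalues replaces the dimension (Theorems~\ref{thm:priv} and~\ref{thm:conv}). For $H=LI$ it recovers the exponent $2/3$. It stays finite in infinite dimension whenever the eigenvalues tend to zero, even if their sum diverges.
\item We prove a lower bound for all private protocols (Theorem~\ref{thm:lower}). The two bounds match up to logarithms for every class $\tr H^q\le r$ with $q\ge1/2$. They also match for each individual spectrum $\lambda_l=l^{-\gamma}$ with $0<\gamma\le2$ in high dimension (Corollary~\ref{cor}).
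\item We identify one quantity that governs the effect of personalized budgets in both bounds, and give aggregation weights that attain it.
\end{enumerate}

The algorithm needs to know $H$, as earlier methods need to know the smoothness constant. We do not close the gap for the flat spectrum $H=LI$ or for $q<1/2$.

Section~\ref{sec:rel} reviews related work, and Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:thy} states the guarantees. Section~\ref{sec:cmp} compares rates, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

\section{Related Work}\label{sec:rel}
\textbf{Private decentralized learning}. Gradient push handles directed, time-varying networks~\cite{assran}, and private versions appear in \cite{zhu,wu}. Their noise terms scale with $d$. Variance reduction has been used in private federated learning with a trusted server~\cite{diff2} and without one~\cite{lgr}.

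\textbf{Private stationary points}. The exponent $2/3$ is due to Arora et al.~\cite{arora} and Tran and Cutkosky~\cite{tran}. Lowy, Ullman and Wright~\cite{luw} improve the rate on bounded domains when $d<m\epsilon$, using an exponential-time warm start. They also obtain optimal rates under quasar-convexity or a Kurdyka--{\L}ojasiewicz inequality. We assume no substitute for convexity. Our gradient estimator is SPIDER~\cite{spider}, with step-dependent noise as in \cite{arora} and drift-triggered restarts as in \cite{ganesh}.

\textbf{Dimension-free guarantees}. For convex losses, dimension-free bounds follow from a bounded Hessian trace~\cite{ma} or from decaying gradient magnitudes~\cite{li}. Coordinate-wise smoothness is used in \cite{mangold}. The closest result to ours is the non-convex trace bound of \cite{dpzero}, which requires no knowledge of the eigenvectors and constrains only the spectrum of the average loss. The sums $\tr H^q$ serve as effective dimensions in non-private optimization~\cite{yue}. Evaluating smoother components less often is in the spirit of gradient sliding~\cite{lan}.

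\textbf{Lower bounds}. We follow the reduction from mean estimation through a Huber loss in \cite{arora}. The estimation step uses the tracing argument of \cite{cwz}, in the Fisher-information form of \cite{ccv}. These tools are known. The new point is that, at the right curvature scale, the resulting convex lower bound can be matched for all non-convex losses in the class.

\begin{table}[t]
\centering
\caption{Summary of Notation}
\begin{tabular}{cl}
\toprule
Notation & Description\\
\midrule
$m_i,\epsilon_i,p_i$ & Dataset size, budget and weight of node $i$\\
$k_i,M$ & $m_i\epsilon_i$ and $\sum_i m_i$\\
$s(a)$ & Noise level of the network\\
$G,\Delta,\alpha$ & Gradient bound, initial gap, target accuracy\\
$H,\lambda_l,L$ & Curvature matrix, its eigenvalues, a bound on them\\
$P_j,d_j,\Lambda_j$ & Projection, dimension and curvature of band $j$\\
$\hat g_j,\sigma_j,K_j$ & Estimate, noise scale and allowance of band $j$\\
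\bottomrule
\end{tabular}
\end{table}

\section{Preliminary and Problem Formulation}\label{sec:pre}
\textbf{Communication topology}. The $n$ nodes communicate over a sequence of directed graphs. The union of any $B$ consecutive graphs is strongly connected. If every node forwards what it has received, a message reaches a new node in every $B$ rounds until all nodes have it. We call this \emph{flooding}. It gives every node the same exact weighted sum of the messages within $(n-1)B$ rounds.

\textbf{Decentralized learning problem}. Node $i$ holds a dataset $D_i$ of $m_i$ records. For a differentiable loss $\ell(x;z)$ with $x\in\R^d$, and weights $p_i>0$ that sum to one, let
\[
f_i(x)=\frac1{m_i}\sum_{z\in D_i}\ell(x;z),\qquad f(x)=\sum_{i=1}^np_if_i(x).
\]
The goal is a point $x$ with $\|\nabla f(x)\|\le\alpha$. The nodes know a gradient bound $G$, a bound $\Delta$ on the initial gap, and a positive semidefinite curvature bound $H$. Assumptions~\ref{a1}--\ref{a3} make these precise. The eigenvalues of $H$ satisfy $L\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. We write $\|u\|_H=(u^\top Hu)^{1/2}$ and $\kappa=\sqrt{L\Delta}/G$.

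In a \emph{protocol}, each message depends only on earlier messages, public randomness, and the sender's data and independent private randomness. The transcript $\Pi$ consists of the public randomness and all messages. The output is a function of $\Pi$.

\begin{definition}
Let $\epsilon_i\in(0,1]$ and $\delta\in(0,1/e]$. A protocol is \emph{private} if, for every node $i$, every two inputs that differ in one record of $D_i$, and every event $S$, the respective transcripts satisfy
\[
\Pr[\Pi\in S]\le e^{\epsilon_i}\Pr[\Pi'\in S]+\delta .
\]
\end{definition}
For $n=1$, this includes every $(\epsilon,\delta)$-DP algorithm run by a trusted curator who publishes only the final model.

\textbf{Noise level of the network}. Put $k_i=m_i\epsilon_i$ and $M=\sum_im_i$. For $a\in(0,1]$, define
\begin{equation}\label{eq:s}
s(a)=\max\Big\{\frac{a}{(\sum_ik_i^2\nu_i^2)^{1/2}}:\nu\in[0,1]^n,\ \sum_ip_i\nu_i=a\Big\}.
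\end{equation}
By Cauchy--Schwarz, $s(a)\le(\sum_ip_i^2/k_i^2)^{1/2}$, with equality for small $a$. For larger $a$, the quantity $s(a)$ discounts nodes with very small budgets, whose data can be partly ignored at the price of a bias $aG$. For \emph{identical nodes}, meaning $p_i=1/n$, $m_i=m$ and $\epsilon_i=\epsilon$, we have $s(a)=1/(\sqrt n\,m\epsilon)$ for all $a$.

\section{The CBVR Algorithm}\label{sec:alg}
Fix a target $\alpha\le G$ and a failure probability $\beta\in(0,1)$, and let $\mu=\alpha^2/(8\Delta)$. If $L\le\mu$, then $x=0$ is already a solution by \eqref{eq:flat} below. We therefore assume $L>\mu$ and set
\[
J=\Big\lceil\log_4\frac L\mu\Big\rceil,\qquad \tau=\frac{\alpha}{2\sqrt J},\qquad T=1+4J4^J,
\]
\[
\iota=\ln(2JT/\beta),\qquad s=s\big(\tau/(4G)\big).
\]
The method has two modules, which are combined in Algorithm~\ref{alg}.

\subsection{Band Sweep}
For $1\le j\le J$, let $\Lambda_j=4^j\mu$. \emph{Band} $j$ is the span of the eigenvectors of $H$ with eigenvalues in $(\Lambda_j/4,\Lambda_j]$. Its dimension is $d_j$, and its orthogonal projection is $P_j$. Let $P_0$ project onto the remaining eigenvectors, whose eigenvalues are at most $\mu$. The algorithm never measures or moves in these directions.

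A \emph{sweep} visits the bands from the stiffest to the flattest. It ends at the first band whose estimated gradient exceeds $\tau$, and takes a step of length $\tau/(2\Lambda_j)$ in that band. A flat band is thus visited only when all stiffer bands are nearly stationary. Each such visit, except the last, is followed by a long step that lowers $f$ substantially.

\subsection{Drift-Controlled Fusion}
Each band keeps its own gradient estimate. On a visit, the nodes compute a public bound $bG$ on how far any record's gradient in that band has moved since the previous visit. While the accumulated drift is at most one, they add a noisy gradient difference to the estimate, and the band is charged $h=b$. Otherwise they \emph{reset} the estimate, and the band is charged $h=1$.

The noise variance is proportional to $h$. The sensitivity is also proportional to $h$, so the privacy cost is linear in $h$. For each nonempty band, the allowance and the noise scale are
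\begin{equation}\label{eq:par}
\begin{aligned}
K_j&=1+\min\{4J4^j,\ 12\sqrt J\,\kappa\,2^j\},\\
\sigma_j&=\tau/(16s\sqrt{d_j\iota}).
\end{aligned}
\end{equation}
Messages are combined with the weights of the next lemma, taken at $a=\tau/(4G)$.

\begin{lemma}\label{lem:w}
For every $a\in(0,1]$ there are weights $0\le w_i\le p_i$ with $\sum_i(p_i-w_i)\le a$ and $\sum_iw_i^2/k_i^2\le s(a)^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lem}.\end{proof}

\begin{algorithm}[t]
\caption{CBVR at node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE $x\gets0$; for all $j$: $y_j\gets0$, $\hat g_j\gets0$, $v_j\gets\infty$, $R_j\gets0$.
\FOR{sweep $t=1,\dots,T$}
\FOR{$j=J,\dots,1$ with $d_j>0$}
\STATE $b\gets\sqrt{\Lambda_j}\,\|x-y_j\|_H/G$;
\IF{$v_j+b>1$}
\STATE $h\gets1$, $v_j\gets0$, $\hat g_j\gets0$, $e_i\gets P_j\nabla f_i(x)$;
\ELSE
\STATE $h\gets b$, $v_j\gets v_j+b$;
\STATE $e_i\gets P_j(\nabla f_i(x)-\nabla f_i(y_j))$;
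\ENDIF
\STATE $R_j\gets R_j+h$; if $R_j>K_j$, return $x$;\label{line:cap}
\STATE Flood $e_i+\xi_i$, where $\xi_i\sim\mathcal N(0,h\sigma_j^2k_i^{-2}P_j)$;
\STATE $\hat g_j\gets\hat g_j+\sum_{i'}w_{i'}(e_{i'}+\xi_{i'})$, $y_j\gets x$;\label{line:est}
\IF{$\|\hat g_j\|>\tau$}
\STATE $x\gets x-\frac{\tau}{2\Lambda_j}\frac{\hat g_j}{\|\hat g_j\|}$; go to the next sweep;
\ENDIF
\ENDFOR
\STATE Return $x$.\label{line:out}
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

\subsection{Impact Analysis of the Two Modules}
Call a visit \emph{accurate} if $\|\hat g_j-P_j\nabla f(x)\|\le\tau/2$ after line~\ref{line:est}. The following lemmas hold under Assumptions~\ref{a1}--\ref{a3} and are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:acc}
With probability at least $1-\beta$, every completed visit is accurate.
\end{lemma}

\begin{lemma}\label{lem:path}
Suppose that all visits completed so far were accurate. Then $f(x)\le f(0)$. For each $j$, at most $4J4^j$ steps have been taken in bands $1,\dots,j$ together. The $\|\cdot\|_H$-lengths of all steps sum to at most $6\sqrt{JL\Delta/\mu}$.
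\end{lemma}

\begin{lemma}\label{lem:charge}
If all earlier visits were accurate, the algorithm does not return at line~\ref{line:cap}.
\end{lemma}

Up to factors of $J$ and $\kappa$, the sweep limits the charge of band $j$ to $4^j$, and fusion lowers it to $2^j=(\Lambda_j/\mu)^{1/2}$. This square root is the source of the threshold $q=1/2$.

\section{Theoretical Analysis}\label{sec:thy}
\begin{assumption}\label{a1}
$\|\nabla\ell(x;z)\|\le G$ for all $x$ and $z$.
\end{assumption}
\begin{assumption}\label{a2}
For all $x,y,u\in\R^d$ and all $z$,
\[
|\langle u,\nabla\ell(x;z)-\nabla\ell(y;z)\rangle|\le\|u\|_H\|x-y\|_H .
\]
\end{assumption}
\begin{assumption}\label{a3}
$f(0)-\inf f\le\Delta$.
\end{assumption}
For twice continuously differentiable losses, Assumption~\ref{a2} says that $-H\preceq\nabla^2\ell\preceq H$. For $H=LI$ it is ordinary $L$-smoothness. Assumption~\ref{a3} depends on the data and is used only for accuracy.

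The dimension enters our bounds only through
\begin{equation}\label{eq:phi}
\Phi(\alpha)=\sum_{l:\,u_l>1/8}\big(1+\min\{u_l,\kappa\sqrt{u_l}\}\big),\quad u_l=\frac{\lambda_l\Delta}{\alpha^2}.
\end{equation}

\begin{theorem}[Privacy]\label{thm:priv}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} is private provided that
\begin{equation}\label{eq:cond}
\alpha^2\ge2^{21}J^2\iota\ln(1/\delta)\;G^2s^2\,\Phi(\alpha).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Under Assumptions~\ref{a1}--\ref{a3}, all nodes return the same point $x$, and $\|\nabla f(x)\|\le\alpha$ with probability at least $1-\beta$. The algorithm uses $O(J^2L\Delta/\alpha^2)$ floodings, and as many local gradient evaluations per node.
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

We say that accuracy $\alpha$ is \emph{achievable} if the following holds. For every loss satisfying Assumptions~\ref{a1} and~\ref{a2}, some private protocol returns $x$ with $\|\nabla f(x)\|\le\alpha$, with probability at least $0.99$, on every input satisfying Assumption~\ref{a3}. Let $\alpha^*(H)$ be the infimum of the achievable accuracies.

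\begin{theorem}[Lower bound]\label{thm:lower}
Let $A=10^6$. Suppose that $\delta\le M^{-2}$ and $\max_ip_i/m_i\le\alpha/G\le1/A$. Let $N=\#\{l:u_l\ge A^2\}$. If
\begin{equation}\label{eq:low}
A^2\alpha^2\le G^2s(A\alpha/G)^2\,N,
\end{equation}
then $\alpha$ is not achievable. This holds even for a convex loss, on any network, and with any number of rounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

Conditions \eqref{eq:cond} and \eqref{eq:low} have the same form, with $\Phi$ in one and a count of eigenvalues in the other. They match when $\Phi$ is dominated by the eigenvalues of order $\alpha^2/\Delta$. This gives our main result.

\begin{corollary}[Optimal rates]\label{cor}
Consider identical nodes, so that $s=1/(\sqrt n\,m\epsilon)$. Let $G=L=\Delta=1$, $s\le1$ and $\delta\le(nm)^{-2}$, and let $nm$ exceed an absolute constant.
\begin{enumerate}
\item For every fixed $q\ge1/2$ and every $r\ge1$,
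\[
\sup_{d}\ \sup_{0\preceq H\preceq I,\ \tr H^q\le r}\alpha^*(H)=\tilde\Theta\Big(\min\big\{1,(\sqrt r\,s)^{\frac1{1+q}}\big\}\Big).
\]
\item If $\lambda_l=l^{-\gamma}$ for a fixed $\gamma\in(0,2]$, and $d\ge s^{-2/(1+\gamma)}$, then
\[
\alpha^*(H)=\tilde\Theta\big(s^{\frac{\gamma}{1+\gamma}}\big).
\]
\end{enumerate}
Algorithm~\ref{alg} attains both upper bounds. The hidden factors are polylogarithmic in $1/s$ and $1/\delta$, and do not depend on $d$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{remark}
Let $r=\tr(H/L)^{1/2}$, so that $r\le d$. Then $\Phi(\alpha)\le(1+\kappa)r\sqrt{8L\Delta}/\alpha$. For identical nodes and $L\Delta\ge G^2$, Theorems~\ref{thm:priv} and~\ref{thm:conv} give
\[
\alpha=\tilde O\big((\sqrt{GL\Delta\,r}\;s)^{2/3}\big).
\]
For $n=1$, this is the bound of \cite{arora} with $r$ in place of $d$. Corollary~\ref{cor} shows that its dependence on $r,n,m$ and $\epsilon$ is optimal. The hard instance has on the order of $r/\alpha$ nearly flat directions, so it does not settle the case $H=LI$.
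\end{remark}

\begin{remark}\label{rem:weak}
Suppose that only $f$, and not each individual loss, satisfies Assumption~\ref{a2}. Reset at every visit and take $K_j=1+4J4^j$. The proofs then give the same theorems with $u_l$ in place of $\min\{u_l,\kappa\sqrt{u_l}\}$ in \eqref{eq:phi}. Part 1 of Corollary~\ref{cor} therefore holds under this weaker assumption for all $q\ge1$.
\end{remark}

\section{Comparison of Rates}\label{sec:cmp}
Our results are theoretical, and we report no experiments. Table~\ref{tab:rates} compares guarantees for $\lambda_l=l^{-\gamma}$ with $1<\gamma\le2$. Its middle rows show why both modules are used. Discarding the flattest directions and running SPIDER on the remaining $O(\alpha^{-2/\gamma})$ directions gives an exponent of at most $1/2$. The band sweep without fusion gives exactly $1/2$. Their combination gives the optimal exponent.

\begin{table}[h]
\centering
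\caption{Gradient Norm, up to Logarithms, for $n=1$ and $s=1/(m\epsilon)$}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Method & $1<\gamma\le2$ & $\gamma=2$\\
\midrule
Private SPIDER~\cite{arora} & $(\sqrt d\,s)^{2/3}$ & $(\sqrt d\,s)^{2/3}$\\
Noisy gradient descent~\cite{dpzero} & $s^{1/2}$ & $s^{1/2}$\\
Truncation and SPIDER & $s^{2\gamma/(3\gamma+2)}$ & $s^{1/2}$\\
Band sweep alone (Remark~\ref{rem:weak}) & $s^{1/2}$ & $s^{1/2}$\\
CBVR & $s^{\gamma/(1+\gamma)}$ & $s^{2/3}$\\
\midrule
Lower bound for all algorithms & $s^{\gamma/(1+\gamma)}$ & $s^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We determined the optimal accuracy of private non-convex learning under curvature bounds $\tr H^q\le r$ with $q\ge1/2$, both for a trusted curator and for networks with public messages. The rates are dimension-free and equal the convex rates. A first-order method attains them by treating each curvature scale separately.

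Two directions remain. One is to find the optimal rate for flat or very rapidly decaying spectra, where $\Phi$ exceeds the eigenvalue count. The other is to determine how much is lost when the eigenspaces of $H$ must be learned privately.

\appendices
\section{Proofs of Lemmas~\ref{lem:w}--\ref{lem:charge}}\label{app:lem}
Integrating Assumption~\ref{a2} along a segment gives
\begin{equation}\label{eq:desc}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_H^2 .
\end{equation}
Taking $u$ to be a unit vector in band $j$ gives
\begin{equation}\label{eq:drift}
\|P_j(\nabla\ell(x;z)-\nabla\ell(y;z))\|\le\sqrt{\Lambda_j}\,\|x-y\|_H .
\end{equation}
Applying \eqref{eq:desc} with $y=x-P_0\nabla f(x)/\mu$ gives
\begin{equation}\label{eq:flat}
\|P_0\nabla f(x)\|^2\le2\mu\,(f(x)-\inf f).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
By continuity, there is $t>0$ such that $\nu_i=\min\{1,tp_i/k_i^2\}$ satisfies $\sum_ip_i\nu_i=a$. Set $w_i=k_i^2\nu_i/t$. Then $w_i\le p_i$, with equality unless $\nu_i=1$. Hence
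\[
\sum_i(p_i-w_i)\le\sum_{i:\nu_i=1}p_i\le a .
\]
Let $Q=\sum_ik_i^2\nu_i^2$. Then $Q=t\sum_iw_i\nu_i\le ta$, so
\[
\sum_iw_i^2/k_i^2=Q/t^2\le a^2/Q\le s(a)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
The gradient differences telescope. After line~\ref{line:est} we therefore have
\[
\hat g_j=P_j\sum_iw_i\nabla f_i(x)+Z,
\]
where $Z$ is the weighted noise added to band $j$ since its last reset, including that reset. By Lemma~\ref{lem:w} and Assumption~\ref{a1}, the first term is within $\tau/4$ of $P_j\nabla f(x)$.

Let $\bar s^2=\sum_iw_i^2/k_i^2\le s^2$. Given the past, the weighted noise of a visit has law $\mathcal N(0,h\sigma_j^2\bar s^2P_j)$, and $h$ is fixed before that noise is drawn. Assign to each reset an independent standard Brownian motion $W$ in its band. By the strong Markov property, we may generate the noise of each visit as $\sigma_j\bar s$ times the next increment of $W$ of duration $h$. A reset uses duration $1$, and the visits before the next reset use at most $1$ in total. Thus
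\[
\|Z\|\le\sigma_js\sup_{t\le2}\|W(t)\| .
\]

Since $d_j\ge1$ and $\iota\ge1$, we have $\sqrt2(\sqrt{d_j}+\sqrt{2\iota})\le4\sqrt{d_j\iota}$. L\'evy's maximal inequality and Gaussian concentration give
\begin{align*}
\Pr\Big[\sup_{t\le2}\|W(t)\|>4\sqrt{d_j\iota}\Big]
&\le2\Pr\big[\|W(2)\|>4\sqrt{d_j\iota}\big]\\
&\le2e^{-\iota}.
\end{align*}
There are at most $JT$ resets. With probability at least $1-2JTe^{-\iota}=1-\beta$, we therefore have $\|Z\|\le4\sigma_js\sqrt{d_j\iota}=\tau/4$ at every visit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Consider a step in band $j$, and let $u=\hat g_j/\|\hat g_j\|$. Accuracy gives $\langle\nabla f(x),u\rangle\ge\tau/2$. By \eqref{eq:desc}, the step lowers $f$ by at least
\[
\frac{\tau^2}{4\Lambda_j}-\frac{\tau^2}{8\Lambda_j}=\frac{\tau^2}{8\Lambda_j}=\frac{\Delta}{4J4^j}=:\Delta_j .
\]
The decreases sum to at most $\Delta$. A step in any of the bands $1,\dots,j$ lowers $f$ by at least $\Delta_j$, so there are at most $4J4^j$ such steps.

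A step in band $j$ has $\|\cdot\|_H$-length at most
\[
\frac{\tau}{2\sqrt{\Lambda_j}}=\sqrt{2\Delta_j}\le\Delta_j\sqrt{2/\Delta_J}.
\]
The total length is therefore at most $\Delta\sqrt{2/\Delta_J}=2^J\sqrt{8J\Delta}$. The claim follows from $2^J\le2\sqrt{L/\mu}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
We bound $R_j$, including the current charge, in two ways.

Every earlier sweep that visited band $j$ ended with a step in one of the bands $1,\dots,j$. Each charge is at most one. Lemma~\ref{lem:path} thus gives $R_j\le1+4J4^j$.

Next, let $V$ be the sum of the values of $b$ over all visits to band $j$, including the current one. The triangle inequality and Lemma~\ref{lem:path} give
\[
V\le\frac{\sqrt{\Lambda_j}}G\cdot6\sqrt{JL\Delta/\mu}=6\sqrt J\,\kappa\,2^j .
\]
The visits without a reset are charged at most $V$ in total. Every reset after the first occurs only when the values of $b$ since the preceding reset sum to more than one. There are hence at most $1+V$ resets, and $R_j\le1+2V$. The two bounds together give $R_j\le K_j$.
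\end{proof}

\section{Proofs of Theorems~\ref{thm:priv} and~\ref{thm:conv}}\label{app:up}
\begin{proof}[Proof of Theorem~\ref{thm:priv}]
An eigenvalue $\lambda_l$ lies in some band exactly when $u_l>1/8$. If it lies in band $j$, then $4^j<32u_l$, so
\[
K_j\le128J\big(1+\min\{u_l,\kappa\sqrt{u_l}\}\big).
\]
Summing over the nonempty bands and using \eqref{eq:par} and \eqref{eq:cond}, we obtain
\begin{equation}\label{eq:budget}
\begin{aligned}
\sum_j\frac{K_j}{\sigma_j^2}&=\frac{2^{10}J\iota s^2}{\alpha^2}\sum_jd_jK_j\\
&\le\frac{2^{17}J^2\iota s^2\Phi(\alpha)}{\alpha^2}\le\frac1{16G^2\ln(1/\delta)} .
\end{aligned}
\end{equation}

The rest is the privacy-filter argument for Gaussian noise~\cite{bs,fz}. Fix two inputs that differ in one record of node $i$. The variables $x,y_j,v_j,R_j$ and $h$ are functions of the earlier messages. Given those messages, the other nodes' messages have the same law under both inputs, and forwarding reveals nothing new.

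By Assumption~\ref{a1} at a reset, and by \eqref{eq:drift} otherwise, the two values of $e_i$ differ by at most $2Gh/m_i$. If $h=0$, the message is zero. Hence the log-likelihood ratio $\mathcal L_t$ of the $t$-th message of node $i$ has conditional law $\mathcal N(\rho_t,2\rho_t)$, where $\rho_t$ is determined by the past and
\[
\rho_t\le2G^2\epsilon_i^2h/\sigma_j^2 .
\]
Line~\ref{line:cap} precedes each transmission. By \eqref{eq:budget}, every execution therefore satisfies
\[
\sum_t\rho_t\le\rho:=\frac{\epsilon_i^2}{8\ln(1/\delta)} .
\]
For $\eta>0$, the products of the factors $\exp(\eta\mathcal L_t-\eta(\eta+1)\rho_t)$ form a martingale of mean one. So the total loss $\mathcal L=\sum_t\mathcal L_t$ satisfies $\E e^{\eta\mathcal L}\le e^{\eta(\eta+1)\rho}$. Markov's inequality with $\eta=\sqrt{\ln(1/\delta)/\rho}$ gives
\[
\Pr\big[\mathcal L>\rho+2\sqrt{\rho\ln(1/\delta)}\big]\le\delta .
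\]
The threshold is at most $\epsilon_i/8+\epsilon_i/\sqrt2<\epsilon_i$, which proves privacy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
All nodes receive the same messages, so they hold the same $x$. Work on the event of Lemma~\ref{lem:acc}. By Lemma~\ref{lem:charge}, the algorithm never returns at line~\ref{line:cap}. By Lemma~\ref{lem:path}, it takes at most $T-1$ steps. It therefore completes a sweep without a step and returns at line~\ref{line:out}.

In that sweep, all nonempty bands were visited at the returned point. Hence $\|P_j\nabla f(x)\|\le3\tau/2$ for every $j\ge1$. Since $f(x)\le f(0)$, inequality \eqref{eq:flat} yields
\[
\|\nabla f(x)\|^2\le\tfrac94J\tau^2+2\mu\Delta=\tfrac9{16}\alpha^2+\tfrac14\alpha^2<\alpha^2 .
\]
Finally, the number of visits is at most $JT=O(J^2L\Delta/\alpha^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:low}
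Let $a=A\alpha/G\le1$, and let $\nu$ attain the maximum in \eqref{eq:s}. Condition \eqref{eq:low} gives $N\ge1$ and
\begin{equation}\label{eq:nu}
\sum_ip_i\nu_i=a,\qquad\sum_ik_i^2\nu_i^2\le N .
\end{equation}

\emph{Step 1: the data.} Draw $\theta\in[-\frac12,\frac12]^N$ with independent coordinates of density $2\cos^2(\pi t)$. Given $\theta$, draw all records independently. A record of node $i$ is $0\in\R^N$ with probability $1-\nu_i$. Otherwise it is a vector of independent signs with mean $\theta$.

The score $S(z)=\nabla_\theta\ln\Pr_\theta[z]$ vanishes at $z=0$. At a sign vector, its coordinates are $z_l/(1+z_l\theta_l)$. Given $\theta$ and $z\ne0$, these coordinates are independent and centered, are bounded by $2$, and have variance at most $4/3$.

\emph{Step 2: information adds over nodes.} Fix a private protocol. There are finitely many inputs, so the transcript laws have a common dominating measure. Grouping the conditional laws of the messages by sender writes the transcript density as $\prod_i\omega_i(\Pi,D_i)$. After averaging over the independent datasets, the density is $\prod_i\Omega_i(\Pi,\theta)$, where $\Omega_i=\E_\theta\,\omega_i(\Pi,D_i)$ is a polynomial in $\theta$. The score of the transcript is $\sum_i\phi_i(\Pi)$, where
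\[
\phi_i(\Pi)=\nabla_\theta\ln\Omega_i=\E_\theta\Big[\sum_{z\in D_i}S(z)\,\Big|\,\Pi\Big].
\]
If each node is given its own parameter $\theta^{(i)}$, the density still integrates to one. Differentiating this identity in $\theta^{(i)}$ and $\theta^{(i')}$ shows that $\E_\theta\langle\phi_i,\phi_{i'}\rangle=0$ for $i\ne i'$. The Fisher information matrix $\mathcal I(\theta)$ of the transcript therefore has trace $\sum_iI_i$, where $I_i=\E_\theta\|\phi_i\|^2$.

\emph{Step 3: privacy limits each term.} Fix $\theta$ and one record $z$ of node $i$. Let $\Pi'$ be the transcript when $z$ is replaced by an independent copy, and put
\[
X=\langle\phi_i(\Pi),S(z)\rangle,\qquad X'=\langle\phi_i(\Pi'),S(z)\rangle .
\]
Both are bounded in absolute value by $4m_iN$. The transcript $\Pi'$ has the law of $\Pi$ and is independent of $z$. Hence $\E X'=0$. Conditioning on $z\ne0$ and using Cauchy--Schwarz gives $\E|X'|\le\nu_i\sqrt{4I_i/3}$.

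Now condition on both inputs, and apply privacy to the positive and negative parts. After averaging,
\begin{align*}
\E X_+&\le e^{\epsilon_i}\,\E X'_++4\delta m_iN,\\
\E X_-&\ge e^{-\epsilon_i}\,\E X'_--4\delta m_iN .
\end{align*}
Since $\E X'_+=\E X'_-=\frac12\E|X'|$ and $\epsilon_i\le1$, this gives
\[
\E X\le\sinh(\epsilon_i)\E|X'|+8\delta m_iN\le2\epsilon_i\nu_i\sqrt{I_i}+8\delta m_iN .
\]
The values $\E X$ sum to $I_i$ over the $m_i$ records. Thus $I_i\le2k_i\nu_i\sqrt{I_i}+8\delta m_i^2N$, which implies
\[
I_i\le4k_i^2\nu_i^2+16\delta m_i^2N .
\]
By \eqref{eq:nu} and $\delta\le M^{-2}$, we conclude that $\tr\mathcal I(\theta)\le20N$ for every $\theta$.

The prior density of each coordinate vanishes at the endpoints and has Fisher information $4\pi^2$. The van Trees inequality~\cite{gl} then states that every estimator $\hat\theta(\Pi)$ satisfies
\[
\E(\hat\theta_l-\theta_l)^2\ge\frac1{\E\,\mathcal I_{ll}(\theta)+4\pi^2}.
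\]
Summing over $l$ and using the convexity of $1/t$, we obtain
\begin{equation}\label{eq:vt}
\E\|\hat\theta-\theta\|^2\ge\frac{N}{20+4\pi^2}>\frac N{60}.
\end{equation}

\emph{Step 4: the loss.} Let $\lambda=A^2\alpha^2/\Delta$. Let $P:\R^d\to\R^N$ give the coordinates along the first $N$ eigenvectors of $H$. Their eigenvalues are at least $\lambda$, so $\lambda\|Pu\|^2\le\|u\|_H^2$ for all $u$.

Let $\psi$ be the Huber function with $\psi(0)=0$ whose gradient at $y$ is the projection of $\lambda y$ onto the ball of radius $G/2$. Define
\[
\ell(x;z)=\psi(Px)-\frac{G}{2\sqrt N}\langle z,Px\rangle .
\]
This loss is convex and satisfies Assumption~\ref{a1}. It satisfies Assumption~\ref{a2} because $\nabla\psi$ is $\lambda$-Lipschitz.

Put $\bar z=\sum_i\frac{p_i}{m_i}\sum_{z\in D_i}z$ and $v=G\bar z/(2\sqrt N)$. Then $\|v\|\le G/2$, and
\begin{equation}\label{eq:hub}
\|\nabla f(x)\|=\|\nabla\psi(Px)-v\|,\quad f(0)-\inf f=\frac{\|v\|^2}{2\lambda}.
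\end{equation}

\emph{Step 5: a stationary point gives an estimator.} We have $\E[\bar z\mid\theta]=a\theta$. Since $p_i/m_i\le\alpha/G=a/A$,
\[
\E\|\bar z-a\theta\|^2\le N\sum_i\frac{p_i^2\nu_i}{m_i}\le\frac{a^2N}A .
\]
By Markov's inequality, the event $\mathcal E=\{\|\bar z-a\theta\|\le a\sqrt N/40\}$ fails with probability at most $1600/A=0.0016$. On $\mathcal E$ we have $\|v\|\le Ga=A\alpha$. Assumption~\ref{a3} then holds by \eqref{eq:hub}.

Suppose that the protocol achieves accuracy $\alpha$, and call its output $\hat x$. Let $\hat\theta$ be the projection of $\frac{2\sqrt N}{Ga}\nabla\psi(P\hat x)$ onto $[-\frac12,\frac12]^N$. If $\mathcal E$ holds and the protocol succeeds, then \eqref{eq:hub} gives
\[
\|\hat\theta-\theta\|\le\sqrt N\Big(\frac2A+\frac1{40}\Big)\le\frac{\sqrt N}{30}.
\]
In all cases $\|\hat\theta-\theta\|^2\le N$. Therefore
\[
\E\|\hat\theta-\theta\|^2\le N\Big(\frac1{900}+0.01+0.0016\Big)<\frac N{60},
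\]
which contradicts \eqref{eq:vt}.\hfill$\square$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
\emph{Upper bounds.} Accuracy $1$ is trivial. For $s\le\alpha\le1$ and $\beta=0.01$, both $J$ and $\iota$ are $O(\ln(2/s))$.

In part 1, we have $1+\sqrt u\le2(8u)^q$ whenever $u>1/8$. Hence $\Phi(\alpha)\le2\cdot8^q\,r\,\alpha^{-2q}$. Condition \eqref{eq:cond} thus holds once $\alpha^{2+2q}$ exceeds $rs^2$ by a polylogarithmic factor.

In part 2, let $R=(8/\alpha^2)^{1/\gamma}$. The sum \eqref{eq:phi} runs over $l<R$. For these indices $\sqrt{u_l}\le(R/l)^{\gamma/2}\le R/l$, because $\gamma\le2$. Hence $\Phi(\alpha)\le R(2+\ln R)$. Condition \eqref{eq:cond} thus holds once $\alpha^{2+2/\gamma}$ exceeds $s^2$ by a polylogarithmic factor.

In both parts, Theorems~\ref{thm:priv} and~\ref{thm:conv} give the stated upper bound.

\emph{Lower bounds.} We apply Theorem~\ref{thm:lower} with $\alpha=a/A$ for a suitable $a\le1$. Then $N$ counts the eigenvalues that are at least $a^2$, and \eqref{eq:low} reads $a^2\le s^2N$.

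In part 1, take
\[
a=\min\{1,(s\sqrt{r/2})^{1/(1+q)}\},\quad d=\lfloor ra^{-2q}\rfloor,\quad H=a^2I_d .
\]
Then $H\preceq I$ and $\tr H^q\le r$. Moreover, $N=d\ge ra^{-2q}/2\ge a^2/s^2$.

In part 2, take $a=(s/\sqrt2)^{\gamma/(1+\gamma)}$. The assumption on $d$ gives $d\ge a^{-2/\gamma}/2$. Therefore
\[
N=\min\{d,\lfloor a^{-2/\gamma}\rfloor\}\ge a^{-2/\gamma}/2=a^2/s^2 .
\]

It remains to check that $\alpha\ge\max_ip_i/m_i=1/M$. We have $s\ge1/M$, and both exponents above are at most $2/3$. Hence $a\ge(\sqrt2M)^{-2/3}$, which is at least $A/M$ when $M\ge2A^3$. Theorem~\ref{thm:lower} now gives $\alpha^*(H)\ge a/A$ in both parts.\hfill$\square$

\end{document}
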